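# The Reliability Function of Common-Message Broadcast over Identical Branches with Variable-Length Feedback from Faulty Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends one message to $K$ receivers using variable-length feedback. An adaptive adversary, who sees the message and all outputs, controls the feedback of up to $F<K$ receivers. The others must decode quickly and reliably whatever the correlation of their noises. Each branch is a discrete memoryless channel with positive transition probabilities. For identical branches we determine the reliability function at all rates $0<R<C$. It equals $B^{(F)}(1-R/C)$, where $B^{(F)}$ is a limit of finite linear programs. For $K\ge3$ we evaluate this constant in closed form if the input is binary or the divergences between inputs are symmetric. On binary symmetric channels with $K\ge F+2$, exactly the fraction $(F+1)/(2F+1)$ of Burnashev's exponent survives. For unequal branches we determine the limit as $R\to0$. For identical branches with $F\to\infty$ and subexponentially many receivers, we obtain a single-letter formula that also holds for independent noises and a fixed faulty set.

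## I. Introduction

Feedback leaves the capacity of a discrete memoryless channel unchanged [1], but together with a random decoding time it greatly reduces the error probability. Burnashev [2] found the optimal exponent,

$$E(R)=B_1\Big(1-\frac RC\Big), \tag{1}$$

where $B_1$ is the largest divergence between the output laws of two inputs. Yamamoto and Itoh [3] attained it by sending the message and then either confirming or contradicting the receiver's tentative decision. Truong and Tan [4] carried this result to the common-message broadcast channel. They showed that a stochastically degraded channel has the exponent (1) of its worst branch. In particular, any fixed number of identical receivers can be served as reliably as one.

That conclusion requires the transmitter to trust every receiver. The scheme of [4] confirms only when all $K$ tentative decisions are right, so a single receiver that keeps reporting a wrong decision blocks everybody. Truong and Tan themselves point to the difficulty of designing a test for one receiver that works whatever the other outputs are [4, Sec. III]. We make this difficulty the problem. What reliability can a receiver be promised when the feedback of $F$ other receivers is arbitrary?

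For $K\ge F+2$ identical binary symmetric branches whose noises may be arbitrarily correlated, the answer is

$$E_F(R)=\frac{F+1}{2F+1}\,B_1\Big(1-\frac RC\Big). \tag{2}$$

One faulty receiver costs a third of the exponent, however large the honest majority. No fixed number of faulty receivers costs as much as half.

The cause is visible for $F=1$. Suppose the message is $a$ and one receiver appears to believe in $b$. The transmitter must contradict it, since it may be honest and unlucky. At the same time the transmitter must confirm $a$ to the rest, since that receiver may be lying. Now arrange three such situations in a cycle. The three confirmation signals must be pairwise far apart, and three binary words cannot pairwise differ in more than two thirds of their positions.

### A. Main Contributions

All results assume finite alphabets and positive transition probabilities.

- We determine the reliability function for identical branches, for all fixed $F<K$ and all $0<R<C$, against adaptive faults and unknown noise correlation. For arbitrary branches we determine its limit as $R\to0$ (Theorem 1).
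- For identical branches we evaluate the constant when the input is binary, when the divergences are symmetric, or when $K=2$ (Theorem 2). The first two cases extend to degraded channels with $F+2$ copies of the worst branch (Corollary 2).
- For identical branches, $F\to\infty$ and subexponential $K$, we give a single-letter formula with no symmetry assumption (Theorem 3).

### B. Related Works

Berlin et al. [5] gave a short converse for (1), and Yavas [6] studies second-order refinements. For common-message broadcast with trusted feedback, Trillingsgaard et al. [7] analyse non-vanishing error probabilities, and Wu, Minero and Wigger [8] treat Gaussian channels. Draper and Sahai [9] consider a single receiver whose feedback suffers random noise. Byzantine users in multi-user information theory are treated in [10], [11]. We know of no earlier determination of a variable-length reliability function with faulty receivers.

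Several of our tools come from other fields. The renaming step in Section IV is due to Cole and Vishkin [12], in the form given in [13]. Describing a local algorithm as a function of a bounded-depth view goes back to Linial [14]. Letting faulty parties replay other executions is the method of Fischer, Lynch and Merritt [15].

Lemma 1 is a finite, approximate relative of the "$2n+1$ problem" on colouring graphs generated by $n$ functions [16]. See [17] for recent progress and for an account of results by Chen and by Higgins, Spaas and Tenenbaum. We claim no priority for the bound $2F+1$, but prove the form we need, in which a vertex sees only its descendants. The contraction in that proof resembles Jerrum's [18].

### C. Paper Organization

Section II defines the model. Section III states the results and evaluates the constant. Sections IV and V contain the achievability and converse proofs. Two lemmas are proved in the appendices.

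## II. Problem Setting

### A. Notational Conventions

Information is measured in nats, and $[k]=\{1,\dots,k\}$. Receiver $j\in[K]$ has a *branch* $P_j(y|x)>0$ with finite alphabets $\mathcal X$ and $\mathcal Y_j$, and capacity $C_j$. Put

$$D_j(x\|x')=D\big(P_j(\cdot|x)\,\|\,P_j(\cdot|x')\big),\qquad \kappa=\max_{j,x,x',y}\ln\frac{P_j(y|x)}{P_j(y|x')},\qquad C=\max_{P_X}\min_j I(X;Y_j).$$

We assume $C>0$. For $H\subseteq[K]$, let $P_H(\cdot|x)=\prod_{j\in H}P_j(\cdot|x)$. We write $\mathbf Y_n=(Y_{1,n},\dots,Y_{K,n})$. For identical branches we drop the index from $D_j$.

### B. Basic Definitions

**Definition 1.** As in [4], a *code* has a message $W$ uniform on $[M]$ and inputs $X_n=f_n(W,\mathbf Y^{n-1})$ for $n\ge1$. Receiver $j$ has a stopping time $\tau_j$ of its own output sequence and a decision $\hat W_j$ determined by $Y_j^{\tau_j}$.

**Definition 2.** Let $0\le F<K$ and $H_0=[K]$. At each time $n$, an *$F$-adversary* chooses the following as functions of $(W,\mathbf Y^{n-1})$:

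- a set $H_n\subseteq H_{n-1}$ of receivers that are still honest, with $|H_n|\ge K-F$;
- a conditional law for $\mathbf Y_n$ whose $j$th marginal is $P_j(\cdot|X_n)$ for every $j\in H_n$.

Put $H_\infty=\bigcap_nH_n$. The adversary is *independent* if the coordinates in $H_n$ always have conditional law $P_{H_n}(\cdot|X_n)$. It is *static* if $H_n$ is one fixed set for all $n\ge1$.

For a faulty receiver, $Y_{j,n}$ is the symbol it reports. The encoder and decoders are not told $H_n$. Every memoryless broadcast channel with marginals $P_j$ is a $0$-adversary.

**Definition 3.** An *$(M,N,\epsilon)$-code* satisfies, against every $F$-adversary,

$$\mathbb E\max_{j\in H_\infty}\tau_j\le N,\qquad \mathbb P\big(\hat W_j\ne W\text{ for some }j\in H_\infty\big)\le\epsilon .$$

The *reliability function* $E_F(R)$ is the supremum of $\liminf_{N\to\infty}-N^{-1}\ln\epsilon_N$ over families of $(M_N,N,\epsilon_N)$-codes with $\liminf N^{-1}\ln M_N\ge R$. Admitting only independent adversaries defines $E_F^{\rm ind}(R)\ge E_F(R)$.

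**Definition 4.** An *$m$-tree* is a finite rooted tree with node labels in $[m]$ and edge labels in $[K]$ such that

- adjacent nodes have different labels;
- edges sharing a node have different labels;
- the root has at most $F+1$ children, and every other node has at most $F$.

It is *ordinary* if the root also has at most $F$ children. Let $S(T)$ be the set of edge labels at the root. For $j\in S(T)$, let $T_j$ be the subtree below edge $j$. Let $T|_r$ be the truncation of $T$ to depth $r$.

A tree describes a situation of the transmitter. The root names the message, $S(T)$ lists the receivers to be contradicted, and $T_j$ is the situation in which receiver $j$ believes the transmitter to be. Note that $T_j$ is ordinary and $j\notin S(T_j)$.

**Definition 5.** A random map $\phi$ on $m$-trees has *depth $r$* if always $\phi(T)=\phi(T|_r)$. Maximizing over such maps with values in $\mathcal X$, put

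$$\beta(m,r)=\max_\phi\ \min_{T,\ j\in S(T)}\mathbb E\,D_j\big(\phi(T_j)\,\|\,\phi(T)\big),\qquad B^{(F)}=\inf_{m\ge2}\ \sup_{r\ge1}\beta(m,r). \tag{3}$$

Each $\beta(m,r)$ is the value of a finite linear program, and it is monotone in each argument. For nonempty $J\subseteq[K]$, define $\beta_J(m,r)$ and $B_J^{(F)}$ in the same way, allowing only edge labels in $J$.

For identical branches and $q\ge2$, put

$$\Gamma_q=\max_{x_1,\dots,x_q\in\mathcal X}\frac1{q(q-1)}\sum_{a\ne b}D(x_a\|x_b),\qquad \Gamma_\infty=\max_{P_X}\sum_{x,x'}P_X(x)P_X(x')D(x\|x').$$

Sampling the $x_a$ independently, and conversely taking their empirical law, gives

$$\Gamma_\infty\le\Gamma_q\le\frac q{q-1}\Gamma_\infty. \tag{4}$$

## III. Main Results

**Theorem 1.** Fix $0\le F<K$ and $0<R<C$. For arbitrary branches,

$$B^{(F)}\Big(1-\frac RC\Big)\le E_F(R)\le E_F^{\rm ind}(R)\le B^{(F)}. \tag{5}$$

If the receivers in a nonempty set $J$ share one branch, of capacity $C_J$, then

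$$E_F(R)\le B_J^{(F)}\Big(1-\frac R{C_J}\Big). \tag{6}$$

In particular, if all branches are identical, then $E_F(R)=B^{(F)}(1-R/C)$.

**Theorem 2.** Let the branches be identical, let $1\le F<K$, and put $q=\min\{2F+1,\,2K-2\}$.

(a) If $K\ge3$, then $\Gamma_q\le B^{(F)}\le\Gamma_{F+1}$.

(b) If $K\ge3$, and either $|\mathcal X|=2$ or $D(x\|x')=D(x'\|x)$ for all $x,x'$, then $B^{(F)}=\Gamma_q$.

(c) If $K=2$, then
$$B^{(1)}=\max_{(\xi_0,\xi_1,\xi_2)}\ \min_{a\in\{1,2\},\ b\in\{0,1,2\}\setminus\{a\}}\mathbb E\,D(\xi_a\|\xi_b),$$
where the maximum is over random triples in $\mathcal X^3$.

**Corollary 1.** For identical binary-input branches, $1\le F\le K-2$ and $0<R<C$,

$$E_F(R)=\frac{F+1}{2F+1}\cdot\frac{D(0\|1)+D(1\|0)}2\,\Big(1-\frac RC\Big).$$

**Corollary 2.** Let $F\ge1$. Suppose that $P_1$ is a stochastically degraded version of every branch, that at least $F+2$ receivers have branch $P_1$, and that $P_1$ has binary input or symmetric divergences. Then $E_F(R)=\Gamma_{2F+1}(1-R/C_1)$ for $0<R<C_1$, with $\Gamma_{2F+1}$ computed for $P_1$.

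**Theorem 3.** Let the branches be identical. Let $F=F_N$ and $K=K_N$ depend on $N$, with $F_N<K_N$, $F_N\to\infty$ and $\ln K_N=o(N)$. Then for $0<R<C$ the reliability function is

$$\Gamma_\infty\Big(1-\frac RC\Big).$$

Its value is the same if only static independent adversaries are admitted.

Theorem 2 rests on two lemmas.

**Lemma 1.** Let $1\le F<K$ and $q=\min\{2F+1,2K-2\}$. For every $m$ and $\eta>0$ there is a random map $c$ of finite depth, from ordinary $m$-trees to $[q]$, such that $\mathbb P(c(T)=c(T_j))\le\eta$ for all ordinary $T$ and all $j\in S(T)$.

The proof is in Appendix A.

**Lemma 2.** Let the branches be identical. Let $\psi_1,\dots,\psi_K:[m]\to[m]$ satisfy $\psi_j\circ\psi_j=\psi_j$. Draw an arc $a\to\psi_j(a)$ whenever $\psi_j$ moves $a$, and assume there is an arc. Suppose each point is moved by at most $F$ of the maps, except that a point with no incoming arc may be moved by $F+1$. Then

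$$B^{(F)}\le\max_{\xi}\ \min_{a\to b}\mathbb E\,D(\xi_b\|\xi_a),$$

where the maximum is over random vectors $\xi\in\mathcal X^m$.

*Proof.* Let $\phi$ have depth $r$. Grow a tree $T^a$ from a root labelled $a$ down to depth $r+1$: a node labelled $u$ gets a child labelled $\psi_j(u)$, along edge $j$, whenever $\psi_j$ moves $u$. Since $\psi_j\circ\psi_j=\psi_j$, consecutive edges differ, so $T^a$ is an $m$-tree. The trees $(T^a)_j$ and $T^{\psi_j(a)}$ agree to depth $r$. Taking $\xi_a=\phi(T^a)$ therefore bounds $\beta(m,r)$ as claimed, for every $r$. ∎

*Proof of Theorem 2 and the corollaries.*

*Lower bounds.* Take $c$ from Lemma 1. If $K\ge3$, then $q\ge F+2$. We can therefore give each non-ordinary tree $T$ the least colour used by none of its $F+1$ subtrees $T_j$. Let $x_1,\dots,x_q$ attain $\Gamma_q$, let $\pi$ be an independent uniform permutation of $[q]$, and put $\phi(T)=x_{\pi(c(T))}$. Every expectation in (3) is then at least $(1-\eta)\Gamma_q$. Hence $B^{(F)}\ge\Gamma_q$.

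If $K=2$, then $q=2$. Give non-ordinary trees the colour $0$ and put $\phi(T)=\xi_{c(T)}$, with $\xi$ independent of $c$. This proves the lower bound in (c).

*Upper bounds in (a) and (c).* On the points $[F+1]$, let $\psi_j$ be the constant $j$ for $j\le F+1$, and the identity otherwise. Every ordered pair of distinct points is an arc. Bounding the minimum in Lemma 2 by the average gives $B^{(F)}\le\Gamma_{F+1}$. For (c), use the points $\{0,1,2\}$ with $\psi_1\equiv1$ and $\psi_2\equiv2$.

*Upper bound in (b).* First let $F\le K-2$. Take the $2F+1$ points $o,a_1,b_1,\dots,a_F,b_F$. For $i,k\in[F]$ put

$$\psi_i(o)=a_i,\qquad \big(\psi_i(a_k),\psi_i(b_k)\big)=\begin{cases}(a_i,b_i),&k\le i,\\ (b_i,a_i),&k>i,\end{cases}\qquad \psi_{F+1}(a_i)=b_i,\qquad \psi_{F+2}(b_i)=o .$$

Wherever a map has not been specified, it fixes the point. The maps are idempotent, and each point is moved by exactly $F$ of them. The arcs form the directed cycles

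$$o\to a_i\to b_i\to o\qquad\text{and}\qquad a_k\to a_i\to b_k\to b_i\to a_k\quad(k<i).$$

Thus every pair of points is joined by exactly one arc.

Assign an input $x_u$ to each point $u$. The average of $D(x_{u'}\|x_u)$ over arcs $u\to u'$ equals its average over all ordered pairs of distinct points. This is clear if $D$ is symmetric. For binary input it holds because a directed cycle has as many steps from $0$ to $1$ as from $1$ to $0$. Lemma 2 gives $B^{(F)}\le\Gamma_{2F+1}$.

Now let $F=K-1$. If $D$ is symmetric, delete $o$ and $\psi_{F+2}$. The remaining $K$ maps join each pair of the $2K-2$ points once, so $B^{(F)}\le\Gamma_{2K-2}$. If the input is binary, use the full construction with $K-2$ in place of $F$ to get $B^{(F)}\le\Gamma_{2K-3}$. This suffices, because a balanced assignment of the two letters is optimal and gives

$$\Gamma_{2k-1}=\Gamma_{2k}=\frac k{2k-1}\cdot\frac{D(0\|1)+D(1\|0)}2\qquad(k\ge2). \tag{7}$$

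*Corollaries.* Corollary 1 follows from Theorem 1, part (b) and (7). In Corollary 2, data processing gives $C=C_1$ and $D_j\ge D_1$, so $B^{(F)}\ge\Gamma_{2F+1}$. A set $J$ of $F+2$ worst receivers has $B_J^{(F)}=\Gamma_{2F+1}$ by (b). Now apply (5) and (6). ∎

We add four comments.

- For $F=0$ a tree is a single node or a single edge. For identical branches $B^{(0)}=B_1$, in agreement with (1) and [4]. Together with Corollary 1 this proves (2).
- For identical $|\mathcal X|$-ary symmetric branches with $F\ge1$ and $K\ge F+2$, the full exponent (1) survives if and only if $|\mathcal X|\ge2F+1$.
- On the binary symmetric channel $\Gamma_\infty=B_1/2$. Forney's decision-feedback exponent [19] has this same value at $R=0$ and is strictly convex. The line in Theorem 3 is its chord, so it is strictly larger for $0<R<C$, even when all receivers but one may lie.
- Three questions remain open: positive rates for general unequal branches, $E_F^{\rm ind}(R)$ at positive rates for fixed $F$, and a closed form for $B^{(F)}$ beyond Theorem 2. For identical branches and $K\ge3$, (4) and Theorem 2(a) locate $B^{(F)}$ within a factor $1+1/F$.

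## IV. Achievability Proofs of Theorems 1 and 3

We use two facts. The first is the coding theorem for a finite compound channel [20]. For every rate below $C$ and all large lengths, there is a block code of that rate whose maximal error probability on each branch is exponentially small in the length.

The second follows from Definition 2 by conditioning one symbol at a time. Suppose a word $x^\ell$ is determined at the start of a block. Then, given the past,

$$\mathbb P\big(j\text{ stays honest through the block and receives }y^\ell\big)\le P_j^\ell(y^\ell|x^\ell). \tag{8}$$

A *frame* is a protocol of fixed length, at whose end each receiver may accept a message.

**Lemma 3.** Suppose a frame of length $L'$ has the following properties for every message and every $F$-adversary. With probability at least $1-\alpha$, all receivers still honest at its end accept. With probability at most $\epsilon$, one of them accepts a wrong message. Then there is an $\big(M,\frac{L'}{1-\alpha},\frac\epsilon{1-\alpha}\big)$-code.

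*Proof.* Repeat the frame, and let each receiver stop at its first acceptance. Let $\nu$ be the first frame in which all receivers still honest accept. Both properties hold conditionally on earlier frames, so $\mathbb P(\nu\ge i)\le\alpha^{i-1}$. All receivers in $H_\infty$ stop by time $\nu L'$, and the error probability is at most $\sum_i\mathbb P(\nu\ge i)\,\epsilon$. ∎

**Lemma 4.** In the setting of Theorem 1, $E_F(R)\ge B^{(F)}(1-R/C)$.

*Proof.* For an integer $b\ge1$ put $b'=K(\lceil\log_2b\rceil+1)$. Let $b_0$ be the largest $b$ with $b'\ge b$, and let $m=2^{b_0}$. Fix $r\ge1$, $k>K$, $\eta>0$ and $\gamma\in(R/C,1)$. Write $\beta=\beta(m,r)$. For large $L$ we build a frame of length $L+o(L)$ for $M=\lceil e^{LR}\rceil$ messages.

Everything held by receiver $j$ is a function of its output sequence. The encoder computes it from the feedback, for honest and faulty receivers alike.

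*Message mode.* The encoder sends its message $w$ with a block code of length $\lceil\gamma L\rceil$. Let $\hat w_j$ be the tentative decisions, and put $S=\{j:\hat w_j\ne w\}$.

*Negotiation mode.* This mode consists of $O(\ln L)$ announcements of $O(\ln L)$ bits each. Each is sent with a block code of length $\lceil\sqrt L\rceil$. There are two stages.

The first stage shortens names. Initially the encoder's name $\lambda$ is the binary expansion of $w$, and receiver $j$ holds the expansion $\lambda_j$ of $\hat w_j$. While their common length $b$ exceeds $b_0$, do the following.

1. The encoder announces positions $(i_1,\dots,i_K)\in[b]^K$ such that $\lambda$ and $\lambda_j$ differ at position $i_j$ for every $j\in S$.
2. The encoder's new name consists of these positions and the bits of $\lambda$ at them. It has length $b'<b$.
3. Each receiver forms its new name in the same way, from the positions it decoded and its own old name.

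The property $\lambda_j\ne\lambda$ for $j\in S$ is preserved for every realization of the outputs. If $j$ misdecodes the positions, the new names differ in the positions. Otherwise they differ in the $j$th recorded bit. After one step $b=O(\ln L)$, so there are $O(\ln L)$ steps. We regard the final names as elements of $[m]$.

The second stage builds trees. Let $T^0$ be a single node labelled $\lambda$, and let $\hat T_j^0$ be a single node labelled $\lambda_j$. For $A\subseteq S$, let $T[A,s]$ denote the tree with root label $\lambda$ that has $\hat T_j^s$ below edge $j$ for each $j\in A$. For $s=1,\dots,r$, do the following.

1. If $|S|\le F$, the encoder announces $T^s=T[S,s-1]$. Otherwise it announces anything.
2. Receiver $j$ decodes an ordinary $m$-tree $T'$ of depth at most $s$. If $j\notin S(T')$ and $T'|_{s-1}=\hat T_j^{s-1}$, it sets $\hat T_j^s=T'$. Otherwise it sets $\hat T_j^s=\hat T_j^{s-1}$.

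For every realization, $\hat T_j^s$ is ordinary, has root label $\lambda_j$, has no edge $j$ at its root, and satisfies $\hat T_j^s|_{s-1}=\hat T_j^{s-1}$. This has two consequences.

- (i) If $|A|\le F+1$, then $T[A,s]$ is an $m$-tree. It is ordinary if $|A|\le F$.
- (ii) If $|S|\le F$, then $T[S,s]|_s=T^s$ for $0\le s\le r$. By induction, a receiver $j\notin S$ that decodes all announcements correctly ends with $\hat T_j^r=T^r=T[S,r]|_r$.

*Control mode.* This mode has $k$ blocks of length $\ell=\lfloor(1-\gamma)L/k\rfloor$. There are finitely many deterministic maps of depth $r$. Choose such maps $\phi_1,\dots,\phi_\ell$ whose empirical law approximates an optimizer in (3), and put $\mathbf x(T)=(\phi_1(T),\dots,\phi_\ell(T))$. For large $L$,

$$\sum_{i=1}^\ell D_j\big(\phi_i(T_j)\,\|\,\phi_i(T)\big)\ge\ell(\beta-\eta)\qquad\text{for all }T\text{ and }j\in S(T). \tag{9}$$

Receiver $j$ *passes* a block with output $y$ if

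$$P_j^\ell\big(y\,|\,\mathbf x(\hat T_j^r)\big)\ge e^{\ell(\beta-2\eta)}P_j^\ell\big(y\,|\,\mathbf x(T)\big)\qquad\text{for all $m$-trees }T\text{ with }j\in S(T),\ T_j=\hat T_j^r. \tag{10}$$

It accepts $\hat w_j$ if it passes all $k$ blocks.

In each block the encoder sends $\mathbf x(T[A,r])$ for a target set $A$. If $|S|\le F$, then $A=S$. If $|S|>F$, let $S'$ consist of the members of $S$ that have passed all earlier blocks, and let $A$ consist of the first $\min\{|S'|,F+1\}$ of them.

*Acceptance.* The number of distinct words $\mathbf x(T)$ is bounded as $L$ grows. By (9) and Chebyshev's inequality, test (10) fails with probability $o(1)$ under $P_j^\ell(\cdot|\mathbf x(\hat T_j^r))$. By (8), the following therefore holds with probability $1-o(1)$, uniformly over adversaries. No receiver, while honest, misdecodes the message or an announcement, or fails a block in which its own word $\mathbf x(\hat T_j^r)$ is sent.

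On this event $S$ contains only faulty receivers, so $|S|\le F$. By (ii), every receiver still honest accepts.

*Error.* Call a block *deceptive* if some $j\in A$ stays honest through it and passes it. By (i), (8) and (10), a block is deceptive with conditional probability at most $Ke^{-\ell(\beta-2\eta)}$.

Suppose that some $j^*\in S$ stays honest through the frame and accepts. If $|S|\le F$, all $k$ blocks are deceptive. If $|S|>F$, then in every block $A$ contains a receiver that stays honest through the frame, since either $j^*\in A$ or $|A|=F+1$. So every block is deceptive or removes a member from $S'$. In both cases at least $k-K$ blocks are deceptive. This has probability at most

$$2^k\big(Ke^{-\ell(\beta-2\eta)}\big)^{k-K}.$$

Lemma 3 gives codes with delay $L+o(L)$ and exponent at least $(1-\gamma)(1-K/k)(\beta-2\eta)$. For given $N$, take the largest $L$ whose delay bound is at most $N$, so that $L/N\to1$. Finally let $\eta\to0$, $k\to\infty$ and $\gamma\to R/C$, and use $\sup_r\beta(m,r)\ge B^{(F)}$. ∎

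**Lemma 5.** For identical branches, $\ln K_N=o(N)$ and any $F_N<K_N$, the exponent $\Gamma_\infty(1-R/C)$ is achievable for $0<R<C$.

*Proof.* Let $L=\lfloor N\rfloor-3$ and use the same message mode. Fix $\eta\in(0,1-\gamma)$.

The integer $\prod_{j\in S}|w-\hat w_j|$ has at most $K\log_2M$ prime factors. So one of the first $\lceil K\log_2M\rceil+1$ primes, say $p$, does not divide it. The encoder announces $p$ with a block code of length $\lceil\eta L\rceil$ and takes the name $(p,\,w\bmod p)$. Receiver $j$ decodes $\hat p$ and takes the name $(\hat p,\,\hat w_j\bmod\hat p)$. For $j\in S$ the two names always differ. The $i$th prime is polynomially bounded in $i$, so there are $e^{o(L)}$ names.

Give each name a word of length $\ell=\lfloor(1-\gamma-\eta)L\rfloor$, drawn i.i.d. from a law attaining $\Gamma_\infty$. By Hoeffding's inequality and a union bound, there is a choice in which every ordered pair of words has total divergence at least $\ell(\Gamma_\infty-\eta)$. The encoder sends the word of its name. A receiver accepts if the likelihood of its own word is at least $e^{\ell(\Gamma_\infty-2\eta)}$ times that of every other word.

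By (8), Hoeffding's inequality and union bounds, Lemma 3 applies with $L'\le L+2$, $\alpha=Ke^{-\Omega(L)}$ and $\epsilon=Ke^{-\ell(\Gamma_\infty-2\eta)}$. The delay is at most $N$ for large $N$. Let $\eta\to0$ and $\gamma\to R/C$. ∎

The schemes of [3], [4] use one word to confirm and another to contradict. Here the same word confirms to some receivers and contradicts others. The negotiation can be short because errors in it affect only the delay: property (i) holds however the announcements are decoded.

## V. Converse Proofs of Theorems 1 and 3

The first lemma is a list form of the strong converse with feedback. It is proved in Appendix B.

**Lemma 6.** Suppose receiver $j$ is honest up to time $t$. Let $\mathcal L(y^t)$ be lists of at most $m$ messages. For every $\theta>0$,

$$\mathbb P\big(W\in\mathcal L(Y_j^t)\big)\le\frac mMe^{tC_j+\theta}+\frac{t\kappa^2}{\theta^2}.$$

Fix a code and integers $0\le t<n$. A *state* at time $i$ is a pair $\sigma=(w,\mathbf y^i)$. Write $\sigma\mathbf y$ for its extension by one output vector. An *$H$-continuation* of a state generates the later outputs so that the coordinates in $H$ always have conditional law $P_H$ given the current input and the past.

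Define $V^H$ backwards in time. At time $n$, let $V^H(\sigma)=1$ if every $j\in H$ has stopped and decided $w$, and let $V^H(\sigma)=0$ otherwise. At time $i<n$, with $x=f_{i+1}(\sigma)$, put

$$V^H(\sigma)=\sum_{y_H}P_H(y_H|x)\min_{y_{H^c}}V^H(\sigma\mathbf y). \tag{11}$$

The minimizers define an $H$-continuation. Under it, all receivers in $H$ stop correctly by time $n$ with probability exactly $V^H(\sigma)$.

The next lemma runs many copies of the code at once. Faulty receivers in one copy replay the outputs of honest receivers in other copies.

**Lemma 7.** Let $0<v<1$ and $\Delta=2\ln(1/v)+\kappa\sqrt{2n\ln(1/v)}$. Consider a countable set of *worlds*. Each world $\omega$ has a time-$t$ state $\sigma_\omega$ with message $w_\omega$, a set $H_\omega\subseteq[K]$, and, for some receivers $j\notin H_\omega$, a *pointer* to a world $\omega_j$. Assume that for every pointer:

- $j\in H_{\omega_j}$ and $w_{\omega_j}\ne w_\omega$;
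- receiver $j$ has the same outputs in $\sigma_\omega$ and $\sigma_{\omega_j}$;
- $V^{H_{\omega_j}}(\sigma_{\omega_j})\ge v$.

Then there are jointly distributed inputs $X_i(\omega)$, $t<i\le n$, with the following property. For every pointer, some $(H_\omega\cup\{j\})$-continuation of $\sigma_\omega$ makes receiver $j$ err with probability at least

$$\exp\Big(-\sum_{i=t+1}^n\mathbb E\,D_j\big(X_i(\omega_j)\,\|\,X_i(\omega)\big)-\Delta\Big). \tag{12}$$

*Proof.* Let $U_{i,w}$, for $t<i\le n$ and $w\in[M]$, be independent uniform variables on $[0,1]$. Call $\omega$ *tilted* if $V^{H_\omega}(\sigma_\omega)\ge v$.

Suppose world $\omega$ is in state $\sigma$ at time $i-1$. Put $X_i(\omega)=f_i(\sigma)$ and $H=H_\omega$. If $\omega$ is tilted, let

$$Q_i^\omega(y_H)=P_H\big(y_H|X_i(\omega)\big)\,\frac{\min_{y_{H^c}}V^H(\sigma\mathbf y)}{V^H(\sigma)}.$$

This is a probability law by (11). If $\omega$ is not tilted, let $Q_i^\omega=P_H(\cdot|X_i(\omega))$. Draw the coordinates in $H$ from $Q_i^\omega$ by applying its quantile map to $U_{i,w_\omega}$. Once this is done in all worlds, set $Y_{j,i}(\omega)=Y_{j,i}(\omega_j)$ for every pointer. Give any remaining coordinate a fixed symbol.

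In a tilted world $V^H$ stays positive, so it equals $1$ at time $n$. At each step the ratio $Q_i^\omega/P_H$, evaluated at the drawn symbol, is at most the ratio of the new value of $V^H$ to the old one. The product of these ratios is therefore at most $1/v$. Taking the expected logarithm gives

$$\sum_i\mathbb E\,D\big(Q_i^\omega\,\|\,P_{H_\omega}(\cdot|X_i(\omega))\big)\le\ln(1/v). \tag{13}$$

In a world that is not tilted, (13) is trivial.

Fix a pointer and put $H'=H_\omega\cup\{j\}$. Let $\mathsf Q$ be the law of the outputs of world $\omega$ at times $t+1,\dots,n$. Define an $H'$-continuation $\mathsf P$ as follows. At each time, draw the coordinates in $H'$ from $P_{H'}$. Then draw the others from their conditional law under $\mathsf Q$, given the past and the coordinates in $H'$. Where that law is undefined, choose it arbitrarily.

Let $\mu_i$ be the $j$th marginal of $Q_i^{\omega_j}$. Condition on all the variables $U$ before time $i$. Since $w_\omega\ne w_{\omega_j}$, the coordinates in $H'$ of world $\omega$ then have law $Q_i^\omega\times\mu_i$. The chain rule, convexity of divergence and (13) give

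$$D(\mathsf Q\|\mathsf P)\le\ln(1/v)+\sum_i\mathbb E\,D\big(\mu_i\,\|\,P_j(\cdot|X_i(\omega))\big).$$

Put $d_i=D\big(\mu_i\,\|\,P_j(\cdot|X_i(\omega_j))\big)$. By Pinsker's inequality,

$$\begin{aligned}D\big(\mu_i\,\|\,P_j(\cdot|X_i(\omega))\big)&=d_i+\sum_y\mu_i(y)\ln\frac{P_j(y|X_i(\omega_j))}{P_j(y|X_i(\omega))}\\ &\le d_i+D_j\big(X_i(\omega_j)\,\|\,X_i(\omega)\big)+\kappa\sqrt{2d_i}.\end{aligned}$$

Data processing and (13) for $\omega_j$ give $\sum_i\mathbb Ed_i\le\ln(1/v)$. By Cauchy–Schwarz, $e^{-D(\mathsf Q\|\mathsf P)}$ is at least the quantity (12).

Under $\mathsf Q$, receiver $j$ has the same first $n$ outputs as in the tilted world $\omega_j$. It therefore stops and decides $w_{\omega_j}\ne w_\omega$ with probability one. By data processing, an event of $\mathsf Q$-probability one has $\mathsf P$-probability at least $e^{-D(\mathsf Q\|\mathsf P)}$. ∎

**Lemma 8.** The upper bounds in (5) and (6) hold.

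*Proof.* We begin with (6). Take a family of codes of rate at least $R$. We may assume $\epsilon=\epsilon_N\to0$. Fix $m\ge2$ and $\delta\in(0,1)$, and put

$$n=\lceil(1+\delta)N\rceil,\qquad t=\lfloor(1-\delta)NR/C_J\rfloor,\qquad v=\delta/8,\qquad \Lambda=(n-t)\sup_r\beta_J(m,r)+\Delta.$$

By Markov's inequality, for large $N$ and every adversary,

$$\mathbb P(\text{all receivers in }H_\infty\text{ stop correctly by time }n)\ge1-N/n-\epsilon\ge2v. \tag{14}$$

Up to time $t$ our adversaries corrupt nobody. They give all receivers in $J$ one common output sequence $Y^t$, and give the other receivers independent noise. Let $\Sigma$ be the resulting state. Below, "state" means a possible value of $\Sigma$.

Call a state *good* if $V^H(\sigma)\ge v$ for every $H$ with $|H|\ge K-F$. After time $t$, an adversary can choose the set $H$ minimizing $V^H(\Sigma)$ and follow the minimizers in (11). So (14) gives $\mathbb E\min_HV^H(\Sigma)\ge2v$, and hence

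$$\mathbb P(\Sigma\text{ is good})\ge v. \tag{15}$$

Call a state *vulnerable* if, for some $H$ with $|H|\ge K-F$, some $H$-continuation makes a receiver in $H$ err with probability at least $e^{-\Lambda}$. An adversary can use such a continuation whenever one exists, so

$$\epsilon\ge e^{-\Lambda}\,\mathbb P(\Sigma\text{ is vulnerable}). \tag{16}$$

*Claim.* Among any $m$ good states $\sigma_1,\dots,\sigma_m$ with distinct messages and the same value of $Y^t$, at least one is vulnerable.

To prove this, take as worlds all $m$-trees with edge labels in $J$. A tree $T$ with root label $a$ has state $\sigma_a$, set $H_T=[K]\setminus S(T)$, and pointers $T_j$ for $j\in S(T)$. Each $T_j$ is ordinary and its state is good, so Lemma 7 applies.

In the construction of that lemma, fix the variables $U$. By induction on $s$, the state of world $T$ at time $t+s$ depends only on $T|_{s+1}$. Let $I$ be independent and uniform on $\{t+1,\dots,n\}$. Then $\phi(T)=X_I(T)$ is a random map of depth $n$. By the definition of $\beta_J$, there are $T$ and $j\in S(T)$ with

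$$\sum_{i=t+1}^n\mathbb E\,D_j\big(X_i(T_j)\,\|\,X_i(T)\big)\le(n-t)\,\beta_J(m,n).$$

Since $|H_T\cup\{j\}|\ge K-F$, (12) shows that the state of $T$ is vulnerable. This proves the claim.

Let $\mathcal L(y^t)$ be the set of messages occurring in good, non-vulnerable states with $Y^t=y^t$. By the claim, $|\mathcal L(y^t)|<m$. Lemma 6 with $\theta=\delta NR/2$ gives $\mathbb P(W\in\mathcal L(Y^t))\to0$. Now (15) and (16) yield $\epsilon\ge(v-o(1))e^{-\Lambda}$. Since $\Delta=O(\sqrt N)$,

$$E_F(R)\le\Big(1+\delta-(1-\delta)\frac R{C_J}\Big)\sup_r\beta_J(m,r).$$

Let $\delta\to0$ and take the infimum over $m$ to obtain (6).

For (5), repeat the argument with $t=0$ and $J=[K]$. Equality of the branches was used only to generate the first $t$ outputs, so it is no longer needed. The list has probability less than $m/M\to0$. Every adversary used is now independent. Hence $E_F^{\rm ind}(R)\le B^{(F)}$. ∎

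**Lemma 9.** In the setting of Theorem 3, no exponent above $\Gamma_\infty(1-R/C)$ is achievable, even if only static independent adversaries are admitted.

*Proof.* Keep $n,t,v$ as above, with $C_J=C$. Fix $s\ge2$, and put $g=\lceil2s/v\rceil$ and $\Lambda=(n-t)\Gamma_s+\Delta$. For large $N$ we have $g\le F+1$.

For $a\in[g]$ let $H^a=\{a\}\cup([K]\setminus[g])$. Consider static independent adversaries with honest set $H^a$ whose faulty receivers copy receiver $a$ until time $t$. Let $Y^t$ be the common output of the receivers in $[g]$. The law of the time-$t$ state $\Sigma$ does not depend on $a$.

As in (15), $\mathbb P(V^{H^a}(\Sigma)\ge v)\ge v$ for each $a$. So with probability at least $v-s/g\ge v/2$, at least $s$ of these $g$ events occur. Hence there is a set $J\subseteq[g]$ of size $s$ whose events occur together with probability at least $v2^{-g-1}$. Call a state *good* if it lies in all of them. Call it *$j$-vulnerable* if some $H^j$-continuation makes receiver $j$ err with probability at least $e^{-\Lambda}$.

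Take good states $\sigma_a$, $a\in J$, with distinct messages and the same $Y^t$. Apply Lemma 7 to the worlds $a\in J$, with sets $H^a$, where each receiver $j\in J\setminus\{a\}$ points to world $j$. At each time, the average of $D(X_i(j)\|X_i(a))$ over ordered pairs $a\ne j$ is at most $\Gamma_s$. So (12) is at least $e^{-\Lambda}$ for some pair. Since $H^j\subseteq H^a\cup\{j\}$, the state $\sigma_a$ is $j$-vulnerable.

Lemma 6 now shows, as before, that $\Sigma$ is $j$-vulnerable for some $j\in[g]$ with probability at least $v2^{-g-1}-o(1)$. One fixed $j$ accounts for a fraction at least $1/g$ of this probability. The corresponding adversary gives

$$\epsilon\ge g^{-1}\big(v2^{-g-1}-o(1)\big)e^{-\Lambda}.$$

Let $N\to\infty$, then $\delta\to0$, then $s\to\infty$, and use (4). ∎

Lemmas 4 and 8 prove Theorem 1. Lemmas 5 and 9 prove Theorem 3.

The converses in [2], [4] bound the drift of one receiver's posterior entropy by the best single pair of inputs. They cannot detect the loss found here, which arises because that pair cannot serve all pointers at once. Lemma 7 places all these constraints on one probability space. Its tilting makes every ordinary world stop on time, at a cost of only $O(\sqrt N)$ in the logarithm of the error probability.

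## Appendix A: Proof of Lemma 1

We recolour all ordinary trees simultaneously. Start with $c_0(T)=\min([K]\setminus S(T))$, which is at most $F+1\le q$. Let $\pi_1,\pi_2,\dots$ be independent uniform orderings of $[q]$.

At step $s\ge1$, a tree is *active* if its root label is congruent to $s$ modulo $m$. An active tree $T$ *jumps* if $c_{s-1}(T)=c_{s-1}(T_j)$ for some $j\in S(T)$. It then takes the first colour in $\pi_s$ that none of its subtrees $T_j$ has. All other trees keep their colours. The colour $c_s(T)$ depends on $T$ only through $T|_{s+1}$. The trees $T$ and $T_j$ are never active together.

A *conflict* of $(T,j)$ is a maximal interval of times $s\ge0$ on which $c_s(T)=c_s(T_j)$. It contains at most $m$ times, because $T$ is active once in every $m$ steps. Let $e(T,j)$ be the expected number of conflicts. We show by induction on the height of $T$ that $e(T,j)\le F+1$.

Put $d=|S(T_j)|\le F$. A conflict begins either at time $0$ or when $T_j$ jumps onto the colour of $T$. Given the past, a jump of $T_j$ is uniform on at least $q-d$ colours. Each jump of $T_j$ ends at least one conflict of a pair $(T_j,i)$. Therefore

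$$e(T,j)\le\mathbf 1\{c_0(T)=c_0(T_j)\}+\frac1{q-d}\sum_{i\in S(T_j)}e(T_j,i).$$

The sum is empty if $T_j$ is a single node, and is at most $F(F+1)$ by induction otherwise.

If $q-d\ge F+1$, the right side is at most $1+F$. The only other case is $q=2F$ and $d=F=K-1$. Then $S(T_j)=[K]\setminus\{j\}$, so $c_0(T_j)=j$. But $j\in S(T)$, so $c_0(T)\ne j$. The indicator vanishes, and the right side is at most $F(F+1)/F=F+1$. This completes the induction.

It follows that $\sum_s\mathbb P(c_s(T)=c_s(T_j))\le m(F+1)$. Take $c=c_s$, with $s$ independent and uniform on $\{1,\dots,\lceil m(F+1)/\eta\rceil\}$. ∎

## Appendix B: Proof of Lemma 6

Let $P^*$ be the capacity-achieving output law of $P_j$, so that $D(P_j(\cdot|x)\|P^*)\le C_j$ for all $x$. Put

$$Z=\sum_{i=1}^t\ln\frac{P_j(Y_{j,i}|X_i)}{P^*(Y_{j,i})}.$$

The summands are bounded by $\kappa$ in absolute value, and their conditional means are at most $C_j$. Chebyshev's inequality for the centred martingale gives $\mathbb P(Z>tC_j+\theta)\le t\kappa^2/\theta^2$.

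Conditioning one symbol at a time gives

$$\mathbb E\big[e^{-Z}\,\mathbf 1\{W=w,\ Y_j^t=y^t\}\big]=\frac1M\prod_{i=1}^tP^*(y_i).$$

Summing over $y^t$ and $w\in\mathcal L(y^t)$ shows that $\mathbb P\big(W\in\mathcal L(Y_j^t),\ Z\le tC_j+\theta\big)\le(m/M)\,e^{tC_j+\theta}$. Adding the two bounds proves the lemma. ∎
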